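# Learning cubic threshold functions from positive Gaussian examples is hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from satisfying assignments, the learner sees a known distribution conditioned on an unknown set, and must build a sampler for this conditional distribution. For the Gaussian distribution and sets defined by one polynomial inequality, Canonne, De and Servedio gave an efficient algorithm for degree two and a cryptographic lower bound for degree four. We settle the remaining case. If secure unique signatures exist, no polynomial-time learner for degree three achieves total variation error even $1-1/\mathrm{poly}(n)$. We also give a lower bound that needs no signatures: an efficient learner would invert every polynomial-time function on $k$-bit inputs in time $2^{O(k^{1-\alpha})}$, for a constant $\alpha>0$.

## 1 Introduction

Learning from satisfying assignments is a model of learning from positive examples introduced by De, Diakonikolas and Servedio (2015). A known background distribution is conditioned on the positive region of an unknown concept. The learner observes draws from the result and must produce new draws from nearly the same distribution. The positive region may have exponentially small mass, so the model covers rare events and heavily truncated data.

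Canonne, De and Servedio (2020) studied this problem for polynomial threshold functions under the standard Gaussian on $\mathbb R^n$. They showed that degree two is learnable in polynomial time, and that degree four is not if suitable signature schemes exist. Their results leave degree three undecided, and to our knowledge it has remained open.

The usual route to hardness is closed at degree three. A quartic can use the term $\sum_i(x_i^2-1)^2$ to confine its positive region to small islands, one for each solution of a hard problem. For a cubic $p$, the set $\{p>0\}$ has at most one bounded component, because $p$ would have four roots on a line through two of them.

We show that degree three is nevertheless hard. Our positive regions are unbounded, and the decay of the Gaussian density concentrates their mass near the solutions. We obtain two lower bounds.

- If secure unique signatures exist, no polynomial-time learner achieves error $1-1/\mathrm{poly}(n)$, even with probability $1/\mathrm{poly}(n)$ (Theorem 5.1).
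- An efficient learner yields an algorithm that samples random preimages for any circuit of size $L$ with $k$ outputs, in time $L^{O(k^{1-\alpha})}$ (Theorem 6.2). So exponentially hard one-way functions rule out efficient learning. Exponential worst-case hardness of a standard lattice problem does too (Corollary 6.3).

The assumptions of the two bounds are incomparable. The first asks for more structure and the second for more hardness. Both bounds hold when the learner is given the target polynomial, the coefficients are integers of absolute value at most $n^\beta$, and the positive region has mass at least $\exp(-n^\beta)$, for any fixed $\beta>0$.

### 1.1 Related Work

The closest results are those of De et al. (2015) and Canonne et al. (2020). Their lower bounds for threshold functions use unique signatures, and Section 5 follows their method of turning a learner into a forger. Earlier cryptographic lower bounds for learning to generate are due to Kearns et al. (1994) and Naor (1996). Unique signatures are not known to follow from one-way functions; see Fiore and Schröder (2012) for black-box barriers.

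When the positive region has inverse-polynomial mass, every constant degree is learnable. One simulates a statistical query algorithm for halfspaces over monomials and then uses rejection sampling (Blum et al., 1998; Denis, 1998; De et al., 2015). Efficient algorithms for unknown truncation also rely on a lower bound on the mass (Kontonis et al., 2019; Lee et al., 2026).

Our cubic form is the complete-graph case of the form that Nesterov (2003), building on Motzkin and Straus (1965), used to prove hardness of cubic optimization on the sphere. Hardness of optimization does not suffice here, because the examples hand the learner many near-optimal points. We need the solutions to receive nearly equal mass, and we need to simulate the examples with negligible error.

Section 6 uses distributional inversion in the sense of Impagliazzo and Luby (1989). Using a learner to keep circuits small along a self-reduction goes back to Impagliazzo and Wigderson (2001) and Fortnow and Klivans (2009).

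## 2 Preliminaries

### 2.1 Circuits and Distributions

Circuits consist of two-input NAND gates. The *size* of a circuit counts its inputs, gates and outputs. For a satisfiable circuit $C$ with one output, $U_C$ is the uniform distribution on $C^{-1}(1)$. A *sampler* is a circuit with uniformly random inputs, and we identify it with its output distribution.

We write $\mathrm{TV}$ for total variation distance, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{sgn}$ for the coordinatewise sign. Let $\varphi$ and $\bar\Phi$ be the density and upper tail of $\mathcal N(0,1)$. For $s\ge0$ we use the standard bounds
$$\bar\Phi(s)\le e^{-s^2/2},\qquad s\le \varphi(s)/\bar\Phi(s)\le s+1. \tag{1}$$
Integrating the second gives, for $s,h\ge0$,
$$e^{-h(s+h+1)}\le \bar\Phi(s+h)/\bar\Phi(s)\le e^{-hs}. \tag{2}$$

### 2.2 Signatures and Lattices

**Definition 2.1.** A *unique signature scheme* has polynomial-time key generation, signing and deterministic verification algorithms. Messages have $k$ bits and signatures have a fixed length $\mathrm{poly}(k)$. With probability $1-o(1)$ over the keys, every message has exactly one accepted signature, and the signer outputs it.

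A *forger* receives the public key and signatures of independent uniform messages. It succeeds if it outputs an accepted pair with a new message. The scheme is *secure* if every polynomial-time forger has negligible success probability. It is *subexponentially secure* if, for some $\eta>0$ and all large $k$, forgers running in time $2^{k^\eta}$ succeed with probability at most $2^{-k^\eta}$.

Such schemes exist under RSA-type and Diffie–Hellman-type assumptions (Micali et al., 1999; Lysyanskaya, 2002). The next result is needed only for Corollary 6.3(iii).

**Theorem 2.2** (Micciancio and Regev, 2007; Gentry et al., 2008). *Let $q\in[d^2,2d^2]$ be prime and $m=2d\lceil\log_2q\rceil$. Suppose an oracle, given a uniform $M\in\mathbb Z_q^{d\times m}$, finds with probability at least $1/2$ a nonzero integer vector $v$ with $Mv=0 \bmod q$ and $\|v\|\le\sqrt m$. Then a randomized polynomial-time algorithm with this oracle approximates the shortest independent vectors problem (SIVP) within $\tilde O(d)$ on every $d$-dimensional lattice.*

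## 3 Setup

Let $\gamma$ be the standard Gaussian measure, in the dimension given by the context. For a polynomial $p$, define
$$K_p=\{p\ge0\},\qquad \pi_p=\gamma(K_p),\qquad \gamma_p=\gamma(\cdot\mid K_p).$$
Fix $\beta\in(0,1]$. Let $\mathcal P_n$ be the set of polynomials on $\mathbb R^n$ of degree at most three, with integer coefficients of absolute value at most $n^\beta$, and with $\pi_p\ge\exp(-n^\beta)$.

A learner is a randomized Turing machine that can read the binary expansions of independent draws from $\gamma_p$. In time $T$ it reads at most $T$ examples, each to at most $T$ digits after the binary point.

We make its task easier in two ways. It receives $p$ as input, and its sampler $G$ only has to output a vector of signs. The error is
$$\operatorname{err}(G)=\mathrm{TV}(G,\operatorname{sgn}\gamma_p).$$
Taking signs cannot increase total variation distance. Hence our lower bounds also apply to learners that approximate $\gamma_p$ itself.

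**Definition 3.1.** A learner is *efficient* if, for all $n$, $\varepsilon>0$ and $p\in\mathcal P_n$, it runs in time $\mathrm{poly}(n,1/\varepsilon)$ and achieves $\operatorname{err}(G)\le\varepsilon$ with probability at least $1-\varepsilon$.

A learner is *$T$-weak* if, for all large $n$ and all $p\in\mathcal P_n$, it runs in time $T(n)$ and achieves $\operatorname{err}(G)\le1-1/T(n)$ with probability at least $1/T(n)$.

An efficient learner is $T$-weak for some polynomial $T$. We equip every algorithm with a clock and a default output, so that its time bound holds on all inputs.

## 4 Reduction from Circuits to Cubics

This section encodes the satisfying assignments of any circuit in the positive examples of a cubic. There are three steps.

1. Conditioning on a large value of one symmetric cubic form concentrates the Gaussian in wells of equal mass, one at each vertex of a cube.
2. A quadratic penalty empties the wells that violate a system of linear equations and barely affects the others.
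3. Each well can be sampled efficiently, so random solutions can be turned into examples.

Throughout, $L$ is a sufficiently large integer, and
$$N=L^2+1,\qquad \rho=N^6,\qquad t=\rho^3NL/2.$$
The number $t$ is an integer because $NL$ is even. Asymptotic notation refers to $L\to\infty$ and is uniform over circuits.

**Lemma 4.1.** *Given a satisfiable circuit $C$ of size at most $L$, one can construct in polynomial time an integer matrix $A$ and a circuit $\mathrm{Dec}$ with the following properties. The matrix has $N$ columns and at most $N$ rows, each of $\ell_1$-norm at most $6$. The map $\mathrm{Dec}$ is two-to-one from*
$$Z=\{z\in\{\pm1\}^N:Az=0\}$$
*onto $C^{-1}(1)$. Both preimages in $Z$ of a satisfying input can be computed in polynomial time.*

*Proof.* For bits $a,b,o,c$, the equation $a+b+2o-c=2$ holds exactly when $o=\mathrm{NAND}(a,b)$ and $c=a\oplus b$. Let coordinate $z_v$ represent the bit $(1+z_1z_v)/2$. The equation becomes
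$$z_a+z_b+2z_o-z_c-z_1=0.$$
Use one coordinate for each input, and two coordinates and this equation for each gate. Add the equation $z_v-z_1=0$ for the output wire and for each unused coordinate. Let $\mathrm{Dec}$ return the input bits. A satisfying input and a choice of $z_1$ determine exactly one element of $Z$, and every element arises this way. ∎

Our polynomial has variables $x\in\mathbb R^N$ and $y=(y_{ij})_{1\le i<j\le N}$. Define
$$g(x,y)=\sum_{i<j}y_{ij}x_ix_j,\qquad p(x,y)=g(x,y)-\|Ax\|^2-t. \tag{3}$$
Let $K_0=\{g\ge t\}$, which contains $K_p$. Let $\mu=\gamma(\cdot\mid K_0)$ and $\mu_z=\mu(\cdot\mid\operatorname{sgn}x=z)$.

For $z\in\{\pm1\}^N$, the map
$$x_i\mapsto z_ix_i,\qquad y_{ij}\mapsto z_iz_jy_{ij} \tag{4}$$
preserves both $\gamma$ and $g$. So $\operatorname{sgn}x$ is uniform under $\mu$, and (4) carries $\mu_{\mathbf 1}$ to $\mu_z$.

For almost every $x$ we may define
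$$\sigma(x)=\Big(\sum_{i<j}x_i^2x_j^2\Big)^{1/2},\qquad s(x)=\frac t{\sigma(x)},\qquad V(x)=\frac{\|x\|^2+s(x)^2}2.$$
Under $\gamma$ and given $x$, the value of $g$ has law $\mathcal N(0,\sigma(x)^2)$. Therefore
$$\gamma(K_0\cap\{x\in E\})=(2\pi)^{-N/2}\int_Ee^{-\|x\|^2/2}\,\bar\Phi(s(x))\,dx. \tag{5}$$
The values of $\sigma,s,V$ at $x=\rho\mathbf 1$ satisfy
$$\sigma_0^2=\frac{\rho^4NL^2}2,\qquad s_0^2=\frac{N\rho^2}2,\qquad V_0=\frac{3N\rho^2}4,\qquad \frac t{\sigma_0^2}=\frac1{\rho L}.$$
The wells form the set
$$W=\{x:\|x-\rho\operatorname{sgn}x\|\le8N^{3/2}\}.$$
On $W$, every $|x_i|$ equals $(1+o(1))\rho$. Hence $\sigma=(1+o(1))\sigma_0$ and $s=(1+o(1))s_0$ there.

**Lemma 4.2.** *We have $\gamma(K_0)\ge\exp(-V_0-O(N\log N))$, and $\mu_z(x\notin W)\le e^{-N^2/2}$ for every $z$.*

*Proof.* On the cube $[\rho,\rho+1/(N\rho)]^N$ we have $\|x\|^2/2\le N\rho^2/2+2$ and $s(x)\le s_0$. By (1) and (5),
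$$\gamma(K_0)\ge\frac{(2\pi)^{-(N+1)/2}(N\rho)^{-N}}{s_0+1}\,e^{-V_0-2}.$$
This proves the first statement.

**Claim 1.** If $V(x)\le V_0+N^2$, then $x\in W$.

**Proof of Claim 1.** Define $a>0$ and $b\ge0$ by
$$\|x\|^2=Na\rho^2,\qquad \sum_i(x_i^2-a\rho^2)^2=N(N-1)a^2\rho^4\,b.$$
From $2\sigma^2=\|x\|^4-\sum_ix_i^4$ we get $\sigma^2=\sigma_0^2a^2(1-b)$, so $b<1$. We now use $1/(1-b)\ge1+b$ and $2a^3-3a^2+1=(a-1)^2(2a+1)$ to obtain
$$V-V_0=\frac{N\rho^2}4\Big(2a+\frac1{a^2(1-b)}-3\Big)\ge\frac{N\rho^2}4\cdot\frac{(a-1)^2+b}{a^2}.$$
Thus $((a-1)^2+b)/a^2\le4N/\rho^2\le1/4$. This forces $a\le2$, and then $(a-1)^2+b\le16N/\rho^2$. Consequently,
$$\sum_i(x_i^2-\rho^2)^2=\rho^4\big(N(a-1)^2+N(N-1)a^2b\big)\le64N^3\rho^2.$$
The claim follows because $\big||x_i|-\rho\big|\le|x_i^2-\rho^2|/\rho$.

Put $\Lambda=V_0+N^2$. Outside $W$ we have both $V\ge\Lambda$ and $V\ge\|x\|^2/2$. A convex combination of these gives $V\ge\Lambda-1+\|x\|^2/(2\Lambda)$. By (1) and (5),
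$$\gamma(K_0\cap\{x\notin W\})\le e^{1-\Lambda}\Lambda^{N/2}.$$
Dividing by $\gamma(K_0)$ gives $\mu(x\notin W)\le\exp(-N^2+O(N\log N))\le e^{-N^2/2}$. Since $W$ is invariant under sign changes, the same bound holds for each $\mu_z$. ∎

**Lemma 4.3.** *If $z\in Z$, then $\mu_z(K_p)\ge1-N^{-2}$. Otherwise, $\mu_z(K_p)\le2e^{-N^2/2}$.*

*Proof.* Fix $x\in W$ with $\operatorname{sgn}x=z$, and let $h=\|Ax\|^2/\sigma$. Under $\mu_z$ and given $x$, the probability of $K_p$ is $\bar\Phi(s+h)/\bar\Phi(s)$. We have
$$hs=(1+o(1))\frac{\|Ax\|^2}{\rho L},\qquad \|Ax-\rho Az\|\le6\sqrt N\cdot8N^{3/2}=48N^2.$$

If $Az=0$, then $hs=O(N^{-5/2})$. Since $h\le1\le s$, inequality (2) shows that the probability is at least $e^{-3hs}=1-O(N^{-5/2})$.

If $Az\ne0$, then $\|Az\|\ge1$ and $\|Ax\|\ge\rho/2$. Hence $hs\ge\rho/(5L)\ge N^2$, and (2) shows that the probability is at most $e^{-N^2}$.

In both cases, Lemma 4.2 bounds the contribution of $x\notin W$. ∎

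**Lemma 4.4.** *Given $z$, one can sample from a distribution within total variation distance $2^{1-N}$ of $\mu_z$. The procedure uses $\mathrm{poly}(N)$ Gaussian, exponential and uniform draws and $\mathrm{poly}(N)$ elementary real operations.*

Appendix A proves Lemma 4.4 and treats finite precision.

**Theorem 4.5.** *Let $n=N^{\lceil20/\beta\rceil}$. From a satisfiable circuit $C$ of size at most $L$, one can construct in time $\mathrm{poly}(L)$ a polynomial $p\in\mathcal P_n$ and a circuit $\mathrm{Dec}$ with the following properties.*

*(i) The distribution $\nu=\mathrm{Dec}(\operatorname{sgn}\gamma_p)$ satisfies, for every set $S$ of inputs of $C$,*
$$\nu(S)\le(1+1/L)\,U_C(S)+2^{-L}.$$
*In particular, $\mathrm{TV}(\nu,U_C)\le2/L$.*

*(ii) Given $L$ independent draws from $U_C$ and an integer $J$, one can simulate a draw from $\gamma_p$ truncated to $J$ digits, in time $\mathrm{poly}(L,J)$ and with total variation error at most $2^{-L}$.*

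*Proof.* Take $p$ from (3), and add unused variables to reach dimension $n$. Let $\mathrm{Dec}$ act on $\operatorname{sgn}x$ as in Lemma 4.1. The coefficients of $p$ are integers of absolute value at most $N^{20}\le n^\beta$.

Lemma 4.3 and $|Z|\ge2$ give
$$\sum_z\mu_z(K_p)\ge(1-N^{-2})|Z|\ge1.$$
By Lemma 4.2, $\pi_p\ge2^{-N}\gamma(K_0)\ge\exp(-N^{13})$. Hence $p\in\mathcal P_n$.

(i) Under $\gamma_p$, the probability that $\operatorname{sgn}x=z$ equals $\mu_z(K_p)/\sum_{z'}\mu_{z'}(K_p)$. This is at most $(1+1/L)/|Z|$ for each $z\in Z$. Also,
$$\gamma_p(\operatorname{sgn}x\notin Z)\le2^{N+1}e^{-N^2/2}\le2^{-N}. \tag{6}$$
Statement (i) follows because $\mathrm{Dec}$ is two-to-one on $Z$.

(ii) Process the $L$ draws in order. Lift the current draw to a uniform $z\in Z$, and sample $(x,y)$ from $\mu_z$. Return the first sample that satisfies $p\ge0$, with independent Gaussians in the unused coordinates.

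All sign patterns have equal mass under $\mu$. So with exact draws from $\mu_z$, each trial has law $\mu(\cdot\mid\operatorname{sgn}x\in Z)$. Since $K_p\subseteq K_0$, a returned sample has law $\gamma_p(\cdot\mid\operatorname{sgn}x\in Z)$.

By (6), this law is within $2^{-N}$ of $\gamma_p$. All trials fail with probability at most $N^{-2L}$. Using Lemma 4.4 in place of exact draws costs $L2^{1-N}$, and finite precision costs $2^{-N}$ (Appendix A). These errors sum to at most $2^{-L}$. ∎

## 5 Hardness with Signatures

We apply Theorem 4.5 to a verification circuit. The forger can simulate the examples, and almost all of the target distribution lies on messages that it has not seen.

**Theorem 5.1.** *If a secure unique signature scheme exists, there is no $T$-weak learner for any polynomial $T$. If a subexponentially secure scheme exists, there is no $T$-weak learner for $T(n)=2^{n^{\eta'}}$, for some $\eta'>0$.*

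*Proof.* Given a public key, let $C$ be the circuit that verifies message–signature pairs. Its size is at most some $L=\mathrm{poly}(k)$, and we take $L\ge k$. Suppose the key has the uniqueness property. Then signed uniform messages are independent draws from $U_C$.

Let $p$ and $n=\mathrm{poly}(k)$ be given by Theorem 4.5. Consider a $T$-weak learner with $T=T(n)\le2^{k/3}$, and let $k$ be large. The forger requests $TL$ signed messages and simulates $T$ examples to $T$ digits. It runs the learner to obtain $G$, and outputs one draw from $\mathrm{Dec}(G)$.

The total simulation error is at most $T2^{-L}\le1/(2T)$. So $\operatorname{err}(G)\le1-1/T$ with probability at least $1/(2T)$.

Let $S$ be the set of pairs that are invalid or use a message that the forger received. Whatever these messages are, $U_C(S)\le TL2^{-k}$. By Theorem 4.5(i),
$$\nu(S)\le2TL2^{-k}+2^{-L}\le\frac1{2T}.$$
If $\operatorname{err}(G)\le1-1/T$, then $\mathrm{Dec}(G)$ gives $S$ mass at most $1-1/(2T)$.

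The forger therefore runs in time $\mathrm{poly}(k,T)$ and succeeds with probability at least $(1-o(1))/(4T^2)$. For polynomial $T$, this contradicts security. For $T=2^{n^{\eta'}}$ with $\eta'$ small enough, it contradicts subexponential security. ∎

## 6 Hardness without Signatures

Without a signer, the reduction has to find its own examples. To invert a circuit, we first find many random inputs that match the first half of the desired output. The learner turns these into a small sampler for such inputs. We then search among the seeds of that sampler for one that matches the second half. The size of the sampler does not depend on how long the first search took, so the costs of the two searches add.

**Lemma 6.1.** *Suppose an efficient learner exists. Then there are an integer $c$ and an algorithm $\mathrm{Learn}$ with the following property. Given $L\ge2$, a satisfiable circuit $C$ of size at most $L$, and access to $L^c$ independent draws from $U_C$, it runs in time $L^c$ and outputs a sampler $H$ of size at most $L^c$ with*
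$$\mathbb E\,\mathrm{TV}(H,U_C)\le1/L.$$

*Proof.* Apply Theorem 4.5 with parameter $\bar L=\max(5L,L_0)$, where $L_0$ is a large constant. Run the learner with $\varepsilon=1/\bar L$ on simulated examples, and return $H=\mathrm{Dec}\circ G$.

The learner's error and failure probability contribute at most $2/\bar L$ to the expectation. Theorem 4.5(i) contributes $2/\bar L$. The simulation contributes $\mathrm{poly}(\bar L)2^{-\bar L}\le1/\bar L$. All resources are polynomial in $L$. ∎

Let $F$ be a circuit, $R$ a uniform input, and $Y=F(R)$. Suppose an algorithm receives $F$ and $Y$ and outputs $\hat R$. Its *inversion error* is
$$\mathrm{TV}\big((\hat R,Y),(R,Y)\big).$$
This equals the average over $Y$ of the distance between the law of $\hat R$ and the uniform distribution on $F^{-1}(Y)$.

Fix an integer $\kappa\ge4$ such that, for any circuit of size at most $L$, comparing some of its outputs with a fixed string takes size at most $\kappa L$.

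> **Algorithm 1: $\mathrm{Inv}(F,y,L,D)$**
>
> **Input:** a circuit $F$ of size at most $L$ with $k$ outputs, a string $y\in\{0,1\}^k$, and a depth $D\ge0$.
>
> 1. If $D=0$ or $k=1$, try $2^kL$ independent uniform inputs. Return the first preimage of $y$, or an arbitrary input if there is none.
> 2. Split $F=(F_1,F_2)$ and $y=(y_1,y_2)$ into parts with $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ bits.
> 3. Set $m=(\kappa L)^c$ and $L'=\kappa Lm$. Let $C$ be the circuit that tests $F_1(r)=y_1$.
> 4. Run $\mathrm{Inv}(F_1,y_1,L',D-1)$ independently $m$ times.
> 5. Run $\mathrm{Learn}$ on $\kappa L$, $C$ and these $m$ outputs to obtain $H$.
> 6. Return $H\big(\mathrm{Inv}(F_2\circ H,\,y_2,\,L',\,D-1)\big)$.

The last call is legitimate because $F_2\circ H$ has size at most $L+m\le L'$.

**Theorem 6.2.** *Suppose an efficient learner exists. Then there are $\alpha\in(0,1)$ and a randomized algorithm that, given $L\ge2$ and any circuit of size at most $L$ with $k$ outputs, has inversion error at most $1/L$ and runs in time $L^{O(k^{1-\alpha})}$.*

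*Proof.* We prove two claims about Algorithm 1, each by induction on $D$.

**Claim 1.** The inversion error is at most $1/L$.

**Proof of Claim 1.** A preimage found in Line 1 is uniform in $F^{-1}(y)$. Write $P_y=\Pr[Y=y]$. Since $P(1-P)^j\le1/j$, the search fails with probability
$$\sum_yP_y(1-P_y)^{2^kL}\le\frac{2^k}{2^kL}=\frac1L.$$

Now consider the recursive case, with $Y=(Y_1,Y_2)=F(R)$. Given $Y$, the outputs in Line 4 are independent, and their common law depends only on $Y_1$. By induction, this law has expected distance at most $1/L'$ from $U_C$. Replace these outputs by independent exact draws from $U_C$. This changes the law of $(\hat R,Y)$ by at most $m/L'$.

In the modified experiment, $H$ and $R$ are independent given $Y_1$. By Lemma 6.1, $\tau=\mathrm{TV}(H,U_C)$ has expectation at most $1/(\kappa L)$. Condition on $Y_1$ and $H$, so that $R\sim U_C$. We compare the pairs
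$$(\hat R,F_2(R))\qquad\text{and}\qquad(R,F_2(R)).$$

Each pair is a randomized function of $R$. Replacing $R$ by $H(S)$, for a uniform seed $S$, changes the law of each by at most $\tau$. After this replacement, the two pairs are obtained by applying $H$ to the first entries of the two pairs that define the inversion error for $F_2\circ H$. By induction, their distance is at most $1/L'$.

Averaging over $Y_1$ and $H$, the total error is at most
$$\frac m{L'}+\frac2{\kappa L}+\frac1{L'}\le\frac4{\kappa L}\le\frac1L.$$

**Claim 2.** There is a constant $B\ge2$ such that the running time is at most $2^{\lceil k/2^D\rceil}L^{B^{D+1}}$, for every $y$.

**Proof of Claim 2.** Choose a constant $c_1\ge1$ such that the following hold for all $L\ge2$:

- $m+1\le L'\le L^{c_1}$;
- Line 1 takes time at most $2^kL^{c_1}$;
- in the recursive case, the work outside the recursive calls takes time at most $L^{c_1}$.

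Put $B=3c_1$ and $w=\lceil k/2^D\rceil$. The base case is immediate. In the recursive case, $\lceil\lceil k/2\rceil/2^{D-1}\rceil=w$, so the time is at most
$$L^{c_1}\cdot2^wL^{c_1B^D}+L^{c_1}\le2^wL^{3c_1B^D}=2^wL^{B^{D+1}}.$$

To finish, set $\alpha=1/\log_2(2B)$ and $D=\lfloor\alpha\log_2k\rfloor$. Then $k/2^D\le2k^{1-\alpha}$ and $B^D\le k^{1-\alpha}$. The two claims give the theorem. ∎

**Corollary 6.3.** *Suppose an efficient learner exists. Then for some $\alpha'>0$ all of the following hold.*

*(i) Every polynomial-time function can be inverted on uniform $k$-bit inputs, with probability at least $1-2/k$, in time $2^{O(k^{1-\alpha'})}$.*

*(ii) For every NP relation with at most one witness per instance, circuits of size $2^{O(k^{1-\alpha'})}$ find the witness for at least a $1-1/k$ fraction of the yes-instances of length $k$.*

*(iii) SIVP can be approximated within $\tilde O(d)$ on every $d$-dimensional lattice in randomized time $2^{O(d^{1-\alpha'})}$.*

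*Proof.* Take $\alpha'=\alpha/2$, which absorbs the logarithmic factors in the exponents below.

(i) Encode the outputs with a common length, and compose the function with a random $\mathbb F_2$-linear map to $3k$ bits. The map is injective on the at most $2^k$ outputs, except with probability $2^{-k}$. Apply Theorem 6.2 to the composition, with $k\le L=\mathrm{poly}(k)$.

(ii) Encode the witnesses uniquely with a common length, and let $C$ verify instance–witness pairs. We may assume that $C$ is satisfiable. By uniqueness, the instance in a draw from $U_C$ is a uniform yes-instance. Lemma 6.1 implies that some polynomial-size sampler $H$ has $\mathrm{TV}(H,U_C)\le1/(3k)$.

Let $F$ be the instance part of $H$. Given an instance, invert $F$ with error at most $1/(3k)$, and apply $H$ to the result. If the instance is drawn from $F$, this yields its witness with probability at least $1-2/(3k)$. Passing to a uniform yes-instance costs at most $1/(3k)$ more. Finally, hardwire $H$ and the best random coins.

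(iii) With the parameters of Theorem 2.2, let $F(r)=Mr\bmod q$ for $r\in\{0,1\}^m$. This circuit has $k=m/2=O(d\log d)$ outputs and size at most $L=\mathrm{poly}(d)$. Draw $R$ uniformly, and invert $F(R)$ to obtain $\hat R$.

Given $F(R)$, the input $R$ is uniform in its preimage set and independent of $\hat R$. Hence $\Pr[\hat R=R]\le2^{k-m}=2^{-k}$. With probability at least $1-1/L-2^{-k}$, the vector $R-\hat R$ meets the requirement of Theorem 2.2. ∎

**Remark 6.4.** The set $Z$ of Lemma 4.1 is the positive region of the quadratic $-\|Az\|^2$ on $\{\pm1\}^N$. So an efficient learner for quadratic threshold functions on the Boolean cube also yields Lemma 6.1, and with it Corollary 6.3. The lower bound of De et al. (2015) for that class used signatures.

## 7 Conclusion and Open Problems

Together with the algorithm of Canonne et al. (2020), our results locate the boundary for learning from positive Gaussian examples. Threshold functions of degree at most two are learnable in polynomial time, and those of degree three or more are not. The lower bound holds if secure unique signatures exist. It also holds if some polynomial-time function needs time $2^{k^{1-o(1)}}$ to invert.

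One open question is whether arbitrary one-way functions suffice. Algorithm 1 raises its size parameter to a constant power at each level, and this is what limits it to time $2^{O(k^{1-\alpha'})}$.

A second question concerns the mass of the positive region. Learning is possible in time polynomial in $n$, $1/\varepsilon$ and $1/\pi_p$. Our bounds do not exclude a dependence of the form $(1/\pi_p)^{o(1)}$.

Third, our hardness concerns generating new examples and holds even when $p$ is known. It leaves open whether positive examples suffice to efficiently find a set $K$ with $\gamma(\cdot\mid K)$ close to $\gamma_p$, when no sampler is required.

## A Proof of Lemma 4.4

By (4), it suffices to treat $z=\mathbf 1$. We sample from $\mu_{\mathbf 1}(\cdot\mid x\in W)$ by rejection.

Write $x=\rho\mathbf 1+e$ with $\|e\|\le8N^{3/2}$. Let $e_\parallel$ be the projection of $e$ onto $\mathbf 1$, let $e_\perp=e-e_\parallel$, and define
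$$Q(e)=3\|e_\parallel\|^2+\frac{\|e_\perp\|^2}{N-1}.$$

**Claim 1.** Uniformly over these $e$, we have $V(x)=V_0+Q(e)+O(N^{-1/2})$.

**Proof of Claim 1.** Let $\xi=e/\rho$ and $\delta=\|\xi\|_\infty\le8N^{3/2}/\rho$. Let $\bar\xi$ and $v$ be the mean and variance of the coordinates of $\xi$. The average of $\xi_i\xi_j$ over pairs $i<j$ is $\bar\xi^2-v/(N-1)$. Averaging $(1+\xi_i)^2(1+\xi_j)^2$ over pairs therefore gives
$$\frac{\sigma^2}{\sigma_0^2}=1+4\bar\xi+6\bar\xi^2+\Big(2-\frac4{N-1}\Big)v+O(\delta^3).$$
Taking reciprocals,
$$\frac{\sigma_0^2}{\sigma^2}=1-4\bar\xi+10\bar\xi^2-\Big(2-\frac4{N-1}\Big)v+O(\delta^3).$$
It follows that
$$
\begin{aligned}
V&=\frac{N\rho^2}2\big(1+2\bar\xi+\bar\xi^2+v\big)+\frac{N\rho^2}4\cdot\frac{\sigma_0^2}{\sigma^2}\\
&=V_0+N\rho^2\Big(3\bar\xi^2+\frac v{N-1}\Big)+O(N\rho^2\delta^3).
\end{aligned}
$$
The middle term is $Q(e)$. The last is $O(N^{11/2}/\rho)=O(N^{-1/2})$. This proves the claim.

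Let $u=(x_ix_j/\sigma)_{i<j}$, which is a unit vector. Write
$$y=(s+\zeta/s)\,u+y_\perp,\qquad y_\perp\perp u.$$
Then $K_0$ is the event $\zeta\ge0$. Under $\mu_{\mathbf 1}(\cdot\mid x\in W)$ and given $(e,\zeta)$, the vector $y_\perp$ is a standard Gaussian on $u^\perp$. The pair $(e,\zeta)$ has density proportional to
$$s^{-1}\exp\Big(-V(x)-\zeta-\frac{\zeta^2}{2s^2}\Big)\qquad\text{on }\ \|e\|\le8N^{3/2},\ \zeta\ge0.$$

Propose $e$ from the Gaussian with density proportional to $\exp(-Q(e))$, and propose an independent standard exponential $\zeta$. Reject if $\|e\|>8N^{3/2}$. Otherwise, accept with probability
$$\frac{s_0}{2s}\exp\Big(V_0+Q(e)-V(x)-\frac{\zeta^2}{2s^2}\Big).$$
By Claim 1, this quantity is at most $1/2+o(1)$, so it is a valid probability. An accepted pair has exactly the required density. We then obtain $y_\perp$ by projecting a fresh standard Gaussian onto $u^\perp$.

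The proposal satisfies $\mathbb E\|e\|^2=1/6+(N-1)^2/2\le N^2$. By Markov's inequality, it passes the first test with probability $1-o(1)$. Since $s_0\to\infty$, each round accepts with probability $1/2-o(1)\ge1/3$. We stop after $2N$ rounds, all of which fail with probability at most $2^{-N}$. By Lemma 4.2, the total distance from $\mu_{\mathbf 1}$ is at most $2^{-N}+e^{-N^2/2}\le2^{1-N}$. ∎

**Finite precision.** The simulation in Theorem 4.5(ii) uses polynomially many random draws, arithmetic operations, square roots and exponentials. Except with probability $2^{-2N}$, all draws have magnitude at most $N^2$. On that event, the quantities computed for $x\in W$ can be approximated within $2^{-P}$ in time $\mathrm{poly}(L,P)$.

The procedure is discontinuous only at the following comparisons:

- the test on $\|e\|$;
- the acceptance test;
- the test $p\ge0$, which reads $\zeta\ge s\|Ax\|^2/\sigma$;
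- the truncation of each coordinate to $J$ digits.

In each round, each of these compares a variable whose conditional density is at most $\mathrm{poly}(L)$ with at most $2^J\mathrm{poly}(L)$ thresholds. So the finite-precision procedure, coupled with the exact one, returns a different output with probability at most $2^{-2N}+2^{J-P}\mathrm{poly}(L)$. Taking $P=J+2N$ makes this at most $2^{-N}$.
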